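# THE COMPLEXITY OF POLICY LEARNING WITH MANY TREATMENTS UNDER STABLE RANK DEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Individual benefit and harm depend on the joint law of the potential outcomes, which data do not identify. Requiring one unrestricted copula to hold at all covariate values sharpens the worst-case value of a policy. With $K$ treatments, the resulting maximin problem involves a transport program of exponential size, and whether it can be solved efficiently was left open. We answer this question for utilities that compare the assigned treatment with a known reference policy. The cost is governed by a number $\Gamma\in[1,K]$ that measures how strongly the reference depends on covariates, and that equals one if the reference ignores them. For a fixed outcome range and a fixed Lipschitz utility, a randomized algorithm attains maximin regret $\varepsilon$ in time $2^{O(\Gamma/\varepsilon^2)}$ times a polynomial in the input size. The guarantee extends to estimated marginals and, for pairwise comparisons under Lipschitz conditions, to continuous treatments. For pairwise comparisons we also prove two lower bounds. Under the Gap Exponential Time Hypothesis, the exponent $\Gamma/\varepsilon^2$ is optimal for $\Gamma\ge4$ and small $\varepsilon$. When $\Gamma$ and the outcome range may grow, the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$ imply that the best worst-case regret attainable in polynomial time is exactly $1/2$. Ignoring the shared copula already attains this regret.

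## 1 INTRODUCTION

A treatment rule can raise average welfare while leaving many people worse off than they would have been under an alternative. This has motivated policy objectives that count individual benefit and harm (Kallus, 2022; Ben-Michael et al., 2024; Cui & Han, 2025). Such objectives involve the dependence between potential outcomes that are never observed together.

There are two standard responses. One fixes the dependence, for instance by comparing conditionally independent outcomes. The other, called rectangular, takes the worst dependence separately at each covariate value. Anonymous (2026) propose an intermediate model in which the copula is unknown but common to all covariate values. For two treatments, they show that this can change the maximin policy, and they learn that policy by optimal transport on an $M\times M$ rank grid. They leave multiple and continuous treatments open, and ask for a scalable multi-marginal procedure.

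With $K$ treatments, the rank grid has $M^K$ cells. Sharing the copula also creates a difficulty of its own. Even if each individual is involved in only one comparison, different individuals compare different pairs of treatments, and a single copula must serve all these pairs. The constraint that sharpens the bounds thus also couples the optimization. We therefore ask:

> *With many treatments, how much of the gain from a shared copula can an efficient learner collect?*

We study utilities that compare the assigned treatment with alternatives drawn from a reference policy, such as a control arm, a uniform lottery or current practice. The binary utility of Anonymous (2026) is a special case. We show that the number of treatments need only enter the running time polynomially. The exponential cost depends on how personalized the reference policy is, through a number $\Gamma$ defined in Section 3.

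Our **contributions** are as follows. (1) For a fixed outcome range and a fixed Lipschitz utility, we construct one linear program of size $2^{O(\Gamma/\varepsilon^2)}\cdot\mathrm{poly}$ that approximates the sharp bounds of all policies at once. It yields an $\varepsilon$-optimal maximin policy. (2) We derive a finite-sample learner that competes with all measurable policies. For the pairwise utility, we extend it to continuous treatments under Lipschitz conditions. (3) For the pairwise utility, we show under the Gap Exponential Time Hypothesis that the exponent is optimal in both $\Gamma\ge4$ and small $\varepsilon$. (4) For the same utility with unrestricted $\Gamma$ and outcome range, we locate the polynomial-time regret threshold at $1/2$, assuming the Unique Games Conjecture and $\mathrm P\neq\mathrm{NP}$. Both standard responses attain this regret. The lower bounds apply to learners that know the marginals exactly and output only a policy.

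## 2 RELATED WORK

**Counterfactual policy learning.** The shared-copula model, the ramp score and the rank discretization come from Anonymous (2026), the closest work. Scauda et al. (2026) study harm relative to a possibly stochastic incumbent policy with multi-valued treatments, which is the kind of comparison used here. Parnas et al. (2026) learn policies from comparisons of conditionally independent outcomes. Gao et al. (2025) use multi-marginal transport for partial identification with several arms.

**Multi-marginal optimal transport.** General algorithms take time at least linear in the $M^K$ entries of the cost tensor (Lin et al., 2022; Augustino et al., 2026). Altschuler & Boix-Adserà (2021) prove NP-hardness for pairwise costs. Altschuler & Boix-Adserà (2023) give polynomial algorithms for costs with bounded treewidth, set-optimization structure, or low-rank-plus-sparse structure. We assume none of these. Hardness of a transport value also does not by itself imply hardness of choosing a good policy.

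**Approximation algorithms and hardness.** Dense constraint satisfaction problems admit additive approximation schemes (Arora et al., 1999; Mathieu & Schudy, 2008; Barak et al., 2011). These make a scheme plausible for a uniform reference and pairwise utility, and we follow their principle of guessing an aggregate and then linearizing. Alon et al. (2013) obtain approximation schemes by enumerating nets, and Eldan (2018) relates Gaussian width to mixtures of product measures. New here are the parameter $\Gamma$, the treatment of nonlinear utilities under exact marginal constraints, and matching upper and lower exponents for the policy problem. Our threshold theorem builds on the ordering hardness of Guruswami et al. (2011), and on the pruning argument for selective sets (Selman, 1979; Ogihara, 1995).

## 3 PROBLEM SETUP

**Data and identification.** Each unit has covariates $X$, a treatment $A\in[K]$ with $K\ge2$, and potential outcomes $Y(1),\dots,Y(K)$. Larger outcomes are better.

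**Assumption 1** (Identified, bounded marginals). *We observe $Y=Y(A)$, the vector of potential outcomes is independent of $A$ given $X$, and every treatment has positive conditional probability. Each $Y(a)$ has a continuous conditional distribution function, with quantile function $Q_a(\cdot\mid x)$ taking values in $[-B,B]$.*

**Common unrestricted copula.** Let $\Pi_K$ be the set of laws on $(0,1)^K$ with uniform marginals. Rank dependence is stable if $Y(a)=Q_a(U_a\mid X)$, where $U\sim\gamma\in\Pi_K$ is independent of $X$. Every $\gamma$ is compatible with the data: generate the outcomes in this way, and draw $A$ independently of $U$ given $X$.

**Policies and counterfactual utility.** A policy assigns treatment $a$ with probability $\pi(a\mid x)$. It is compared with a known reference policy $\mu(b\mid x)$. Fix a margin $\delta\ge0$, a width $0<\kappa\le B$, and an $L$-Lipschitz function $\varphi:[0,1]\to[0,1]$ with $L\ge1$. The utility of treatment $a$ at ranks $u$ is

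$$c_{a,x}(u)=\frac1\kappa\int_\delta^{\delta+\kappa}\varphi\Big(\sum_b\mu(b\mid x)\,\mathbf 1\{Q_b(u_b\mid x)\le Q_a(u_a\mid x)-t\}\Big)\,dt.\tag{1}$$

The argument of $\varphi$ is the share of reference treatments that $a$ beats by at least $t$. Write $s(d)=\min\{1,(d-\delta)_+/\kappa\}$ for the ramp score and $\beta=L^2B/\kappa$. Examples include the following.

- The **pairwise utility** $\varphi(p)=p$ gives $\sum_b\mu(b\mid x)\,s\{Y(a)-Y(b)\}$.
- The choice $\varphi(p)=p^k$ scores the improvement over the best of $k$ independent reference draws.
- The choice $K=2$, uniform $\mu$ and $\varphi(p)=\min\{2p,1\}$ gives the utility of Anonymous (2026).

**Objective.** The value and the sharp lower value of a policy are

$$V(\pi,\gamma)=\mathbb E_X\sum_a\pi(a\mid X)\int c_{a,X}\,d\gamma,\qquad \underline V_{\rm cc}(\pi)=\inf_{\gamma\in\Pi_K}V(\pi,\gamma).$$

The regret of $\pi$ is $V^\star-\underline V_{\rm cc}(\pi)$, where $V^\star=\sup_\pi\underline V_{\rm cc}(\pi)$. The rectangular value $\underline V_{\rm rect}$ places the infimum inside $\mathbb E_X$.

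**Definition 1** (Reference complexity). *Let $m_b=\{\mathbb E_X\,\mu(b\mid X)^2\}^{1/2}$. The reference complexity is $\Gamma=(\sum_b m_b)^2$.*

The quantity $\log\Gamma$ is the order-two information of Sibson (1969) between $X$ and the reference treatment. Cauchy–Schwarz gives $1\le\Gamma\le K$. If $\mu$ does not depend on $x$, then $\Gamma=1$. More generally, if $\mu(b\mid x)\le\Lambda\nu(b)$ for a probability vector $\nu$, then $\Gamma\le\Lambda$.

**Computational model.** A *finite instance* $I$ lists finitely many covariate values with their probabilities, the reference $\mu$, the parameters $B,\delta,\kappa$, and piecewise linear quantile functions, possibly with jumps. All numbers are rational, and $|I|$ is the bit length. We assume that $\varphi$ maps rationals to rationals in polynomial time. Randomized algorithms may draw Gaussian variables to a prescribed precision. The symbol $C$ denotes a constant that does not depend on the instance or on $\varepsilon$.

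## 4 LEARNING WITH MANY TREATMENTS UNDER A SHARED COPULA

We first replace the multi-marginal problem by a small linear program. We then use this program to learn from data, and finally prove lower bounds.

### 4.1 A Small Linear Program for the Sharp Bounds

Let $\widehat Q_a(\cdot\mid x)$ be nondecreasing functions with values in $[-B,B]$, and put

$$\widehat r=\mathbb E_X\max_a\int_0^1|\widehat Q_a(u\mid X)-Q_a(u\mid X)|\,du.$$

When the marginals are known, take $\widehat Q=Q$. For $j\in[M]$, let $y_a(j\mid x)$ be $\widehat Q_a((j-\frac12)/M\mid x)$ rounded down to the grid $\mathcal Y_M=\{-B,-B+B/M,\dots,B\}$.

For $\mathbf j\in[M]^K$, define $c^M_{a,x}(\mathbf j)$ by (1) with outcomes $y_b(j_b\mid x)$. Let $\mathcal B_M$ be the set of laws on $[M]^K$ with uniform marginals. Write $V_M(\pi,P)$ for the value of $\pi$ under $c^M$ and $P\in\mathcal B_M$, and $\underline V_M(\pi)$ for its minimum over $P$.

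**Lemma 1** (Discretization and quantile error). *For $U\sim\gamma$, let $P^\gamma$ be the law of $(\lceil MU_a\rceil)_a$. The map $\gamma\mapsto P^\gamma$ sends $\Pi_K$ onto $\mathcal B_M$. If $\rho\in(0,1)$ and $M=\lceil4LB/(\kappa\rho)\rceil$, then for all $\pi$ and $\gamma$,*

$$|V(\pi,\gamma)-V_M(\pi,P^\gamma)|\le\rho+2L\widehat r/\kappa.$$

*See Appendix A.1 for the proof.*

For the rest of this subsection, $X$ has finite support. The utility of a treatment depends on the other ranks only through the distribution function of the reference outcome. We show that few such functions are distinguishable.

Let $\mathcal H$ be the space of functions $h(x,y)$ that vanish for $y\notin[-B,B)$ and are constant in $y$ on each half-open grid cell. Give it a Hilbert norm and a polyhedral seminorm:

$$\|h\|^2=\frac{L^2}{\kappa}\mathbb E_X\int h(X,y)^2\,dy,\qquad \|h\|_*=\mathbb E_X\max_{y\in\mathcal Y_M}\frac L\kappa\int_\delta^{\delta+\kappa}|h(X,y-t)|\,dt.$$

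By Cauchy–Schwarz, $\|h\|_*\le\|h\|$. Define

$$f_{b,j}(x,y)=\mu(b\mid x)\mathbf 1\{y_b(j\mid x)\le y<B\},\qquad F_{\mathbf j}=\sum_bf_{b,j_b}.$$

For $h$ with values in $[0,1]$, put $\psi_{a,x}(j,h)=\kappa^{-1}\int_\delta^{\delta+\kappa}\varphi\{h(x,y_a(j\mid x)-t)\}\,dt$. Then

$$c^M_{a,x}(\mathbf j)=\psi_{a,x}(j_a,F_{\mathbf j}),\qquad \mathbb E_X\max_{a,j}|\psi_{a,X}(j,h)-\psi_{a,X}(j,h')|\le\|h-h'\|_*.\tag{2}$$

Let $\mathcal C\subset\mathcal H^{K+1}$ be the convex hull of the points $G(\mathbf j)=(F_{\mathbf j},f_{1,j_1},\dots,f_{K,j_K})$. Its Gaussian width is $\mathbb E\sup_{f\in\mathcal C}\langle g,f\rangle$, where $g$ is a standard Gaussian vector.

**Lemma 2** (Gaussian width). *The diameter and the Gaussian width of $\mathcal C$ are at most $2\sqrt{\beta\Gamma}$. See Appendix A.2 for the proof.*

This bound has no further dependence on $K$, $M$ or the number of covariate values. It uses the fact that raising a rank raises the outcome at every covariate value simultaneously. Sudakov's inequality now shows that $\mathcal C$ has a small net. The next lemma finds one at a cost of the same exponential order.

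**Lemma 3** (Constructing a net). *Let $\mathcal C$ be a compact convex subset of a Euclidean space with diameter and Gaussian width at most $w$. Let $0<\rho\le w$ and $0<\alpha\le1/2$. A randomized procedure returns at most $\exp(Cw^2/\rho^2)$ points of $\mathcal C$ that form a $\rho$-net with probability at least $1-\alpha$. It uses $\exp(Cw^2/\rho^2)\log(1/\alpha)$ projections onto $\mathcal C$ and distance computations. See Appendix A.3 for the proof.*

Apply Lemma 3 to our set $\mathcal C$, and write the resulting points as $h^\ell=(h_0^\ell,\dots,h_K^\ell)$. Each point will index a latent class. The variable $p_\ell$ is the probability of class $\ell$, and $\zeta_{\ell bj}$ is the joint probability of that class and of rank $j$ under treatment $b$. Let $\mathcal Z$ be the set of nonnegative arrays satisfying, for all indices,

$$\sum_j\zeta_{\ell bj}=p_\ell,\qquad\sum_\ell\zeta_{\ell bj}=\frac1M,\tag{3}$$

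$$\Big\|\sum_{b,j}\zeta_{\ell bj}f_{b,j}-p_\ell h_0^\ell\Big\|_*\le\rho p_\ell,\qquad\sum_{b,j}\zeta_{\ell bj}\|f_{b,j}-h_b^\ell\|^2\le\rho^2p_\ell.\tag{4}$$

These constraints become linear after adding variables for the absolute values and maxima in $\|\cdot\|_*$. Define the bilinear objective

$$W(\pi,\zeta)=\mathbb E_X\sum_a\pi(a\mid X)\sum_{\ell,j}\zeta_{\ell aj}\,\psi_{a,X}(j,h_0^\ell).$$

For $\zeta\in\mathcal Z$, let $P_\zeta$ be the following law of $J\in[M]^K$. Draw a class $\ell$ with probability $p_\ell$, and then draw the $J_b$ independently with probabilities $\zeta_{\ell bj}/p_\ell$.

**Proposition 1** (Latent-class representation).

1. *For every $\zeta\in\mathcal Z$, we have $P_\zeta\in\mathcal B_M$ and $\sup_\pi|V_M(\pi,P_\zeta)-W(\pi,\zeta)|\le2\rho$.*
2. *If the points $h^\ell$ form a $\rho$-net, then every $P\in\mathcal B_M$ has some $\zeta\in\mathcal Z$ with $\sup_\pi|V_M(\pi,P)-W(\pi,\zeta)|\le\rho$.*

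*See Appendix A.4 for the proof.*

The latent classes add no modeling assumption. Every copula has a representative in $\mathcal Z$, and the same representative works for all policies.

**Theorem 1** (Approximation scheme). *Take a finite instance $I$, a nonempty polytope $\mathcal P$ of policies whose defining inequalities are part of $I$, and $\varepsilon,\alpha\in(0,1/2]$. A randomized algorithm running in time*

$$\exp\!\big(C\beta\Gamma/\varepsilon^2\big)\,\mathrm{poly}(|I|)\,\log(1/\alpha)$$

*returns $\widehat\pi\in\mathcal P$ and a number $\widehat v$ such that, with probability at least $1-\alpha$,*

$$\widehat v\le\underline V_{\rm cc}(\widehat\pi)\le\sup_{\pi\in\mathcal P}\underline V_{\rm cc}(\pi)\le\widehat v+\varepsilon.$$

*On the same event, for every policy $\pi$, the minimum and maximum of $W(\pi,\cdot)$ over $\mathcal Z$ are within $\varepsilon$ of its sharp lower and upper values. See Appendix A.5 for the proof.*

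For fixed $\beta$, $\Gamma$ and $\varepsilon$, the running time is polynomial in the number of treatments. The polytope $\mathcal P$ can encode budget or capacity constraints.

### 4.2 Finite-Sample Learning and Continuous Treatments

Now let $X$ have an arbitrary distribution. Algorithm 1 uses the linear program as an approximate best response within multiplicative weights (Freund & Schapire, 1999). Given the fitted quantiles, its output is specified by $T$ rank vectors and can be evaluated at any new $x$.

---

**Algorithm 1** Maximin learning with $K$ treatments

**Input:** fitted quantiles $\widehat Q$; reference $\mu$; a bound $\bar\Gamma\ge\Gamma$; accuracy $\varepsilon$; independent draws of $X$.

1. Set $\rho=\varepsilon/12$, $M=\lceil4LB/(\kappa\rho)\rceil$, $T=\lceil\rho^{-2}\log K\rceil$ and $n=\lceil\rho^{-2}K\log(2M)\rceil$.
2. **For** $t=1,\dots,T$:
   - Set $\pi_t(a\mid x)\propto\prod_{i<t}\{1+\rho\,c^M_{a,x}(J^i)\}$.
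   - Draw batches of $n$ covariates until the reference complexity of a batch, computed to within one, is at most $2\bar\Gamma+1$.
   - Build $\mathcal Z$ for that batch with $\alpha=\rho$, and find a minimizer $\zeta$ of $W(\pi_t,\cdot)$.
   - Draw $J^t$ from $P_t=P_\zeta$. If $\mathcal Z$ is empty, take $P_t$ uniform on $[M]^K$.

**Output:** $\widehat\pi=T^{-1}\sum_t\pi_t$.

---

**Theorem 2** (Finite-sample regret). *Suppose Assumption 1 holds, $\varepsilon\in(0,1/2]$, and $\widehat Q$ is monotone, bounded by $B$ and fitted on an independent sample. Then Algorithm 1 satisfies*

$$\mathbb E\big[V^\star-\underline V_{\rm cc}(\widehat\pi)\mid\widehat Q\big]\le\varepsilon+\frac{4L}{\kappa}\widehat r,$$

*where $V^\star$ is the supremum over all measurable policies. In expectation, it uses $O(\varepsilon^{-4}K\log K\log(2\beta/\varepsilon))$ covariate draws. If $\widehat Q$ and $\mu$ return rational numbers at bounded cost, its expected time is $\exp(C\beta\bar\Gamma/\varepsilon^2)\,\mathrm{poly}(K)$. See Appendix A.6 for the proof.*

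Because the exponent depends on the treatments only through $\Gamma$, a dose grid can be refined at polynomial cost. Let treatments range over $[0,1]^d$, and let $\mu(\cdot\mid x)$ be a density. A shared copula is now a jointly measurable process $(U_a)$ with uniform marginals, independent of $X$. Its paths need not be continuous. Policies are Markov kernels, and sums over treatments become integrals, including the sum in Definition 1.

**Corollary 1** (Continuous treatments). *Take the pairwise utility. Suppose that, for all $x,a,a'$,*

$$\int_0^1|Q_a(u\mid x)-Q_{a'}(u\mid x)|\,du\le L_0\|a-a'\|_\infty,\qquad|\mu(a\mid x)-\mu(a'\mid x)|\le L_0\|a-a'\|_\infty.$$

*Partition $[0,1]^d$ into cubes of side $h$. Form a finite-treatment problem from the quantiles at their centers and their reference probabilities. Its reference complexity is at most $\Gamma$, for every $h$. A policy with regret $R$ in this problem, spread uniformly within cubes, has regret at most $R+2(1+2/\kappa)L_0h$ in the continuous problem. See Appendix A.7 for the proof.*

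### 4.3 Limits of Efficient Learning

The Gap Exponential Time Hypothesis, or Gap-ETH, asserts that there are constants $c_0,\eta_0,D>0$ with the following property (Dinur, 2016; Manurangsi & Raghavendra, 2017). For 3-CNF formulas with $n$ variables and at most $Dn$ clauses, no randomized algorithm running in time $O(2^{c_0n})$ distinguishes satisfiable formulas from those in which every assignment violates at least an $\eta_0$ fraction of the clauses. Randomized algorithms are required to succeed with probability $2/3$.

**Theorem 3** (The exponent is optimal). *Take the pairwise utility, fix $\delta$ and $\kappa$, and let $B=8\delta+17\kappa$. Under Gap-ETH, there are constants $c,\varepsilon_0>0$ such that the following hold for randomized algorithms on finite instances.*

1. *For each fixed $\varepsilon\le\varepsilon_0$, no algorithm attains regret $\varepsilon$ on all instances in time $2^{c\Gamma/\varepsilon^2}\mathrm{poly}(|I|)$.*
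2. *For each fixed $\Gamma_0\ge4$, no algorithm attains every requested regret $\varepsilon$ on instances with $\Gamma\le\Gamma_0$ in time $2^{c\Gamma_0/\varepsilon^2}\mathrm{poly}(|I|)$.*

*Without assuming Gap-ETH, attaining a sufficiently small constant regret is NP-hard. See Appendix A.8 for the proof.*

Since $\beta$ is constant in Theorem 3, it matches Theorem 1 up to a constant factor in the exponent. The same construction shows that the bound on $L$ matters. Comparison with the best of *all* alternatives is an instance of (1) with uniform $\mu$ and $\varphi(p)=\min\{1,(Kp-K+2)_+\}$, so that $\Gamma=1$ but $L=K$.

**Corollary 2** (Comparison with the best alternative). *For the utility $s\{Y(a)-\max_{b\ne a}Y(b)\}$, approximating $V^\star$ within a sufficiently small additive constant is NP-hard. See Appendix A.8 for the proof.*

It remains to determine what polynomial time can achieve with no restriction on the reference. Let $\gamma_\perp$ be the independence copula.

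**Theorem 4** (The regret threshold is one half). *Take the pairwise utility on finite instances, with $\Gamma$ and $B/\kappa$ unrestricted.*

1. *Every maximizer of $\underline V_{\rm rect}$ and every maximizer of $V(\cdot,\gamma_\perp)$ has regret at most $1/2$. A maximizer of the latter can be computed in polynomial time.*
2. *Assume the Unique Games Conjecture, and fix $\varepsilon\in(0,1/4)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a policy with $\underline V_{\rm cc}(\pi)\ge\varepsilon$ on every instance with $V^\star\ge1/2-\varepsilon$. The same holds for randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The hard instances have $B/\kappa\le\mathrm{poly}(|I|)$.*

*See Appendix A.9 for the proof.*

A policy may therefore guarantee an improvement for almost half the population, while no efficient learner can reliably find one that guarantees it for one percent. A recent preprint (OpenAI, 2026) gives a proof of the Unique Games Conjecture of Khot (2002). Given that result, the deterministic statement needs only $\mathrm P\ne\mathrm{NP}$.

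## 5 CONCLUSION

For a fixed outcome range, utility and accuracy, shared-copula policy learning takes polynomial time in the number of treatments whenever the reference complexity is bounded. Under Gap-ETH, the exponent $\Gamma/\varepsilon^2$ is optimal for pairwise comparisons. With unrestricted reference and outcome range, and under the hypotheses of Theorem 4, no efficient learner has a better worst-case regret guarantee than the rectangular policy.

These are worst-case complexity results. The constants in our net construction are large, and we report no experiments. We do not claim optimality of the dependence on $\beta$ or of the sample size in Theorem 2.

## A DETAILED PROOFS

### A.1 Proof of Lemma 1

*Proof.* Spreading the mass of $P\in\mathcal B_M$ uniformly over the rank cells gives a copula $\gamma$ with $P^\gamma=P$.

For an outcome vector $y$, the argument of $\varphi$ in (1) is $\sum_b\mu(b\mid x)\mathbf 1\{t\le y_a-y_b\}$. Replacing $y$ by $y'$ therefore changes the utility by at most

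$$\frac L\kappa\Big(|y_a-y_a'|+\sum_b\mu(b\mid x)|y_b-y_b'|\Big).\tag{5}$$

On each rank cell, replacing a monotone function by its midpoint value costs at most $1/(2M)$ times its oscillation in $L^1$. The oscillations sum to at most $2B$. Rounding costs a further $B/M$. Hence

$$\int_0^1|Q_b(u\mid x)-y_b(\lceil Mu\rceil\mid x)|\,du\le\int_0^1|Q_b(u\mid x)-\widehat Q_b(u\mid x)|\,du+\frac{2B}M.$$

Take expectations in (5). Each $U_b$ is uniform and independent of $X$, so the value changes by at most $(2L/\kappa)(\widehat r+2B/M)\le2L\widehat r/\kappa+\rho$. □

### A.2 Proof of Lemma 2

*Proof.* The functions $F_{\mathbf j}$ take values in $[0,1]$, and $0\le f_{b,j}\le\mu(b\mid\cdot)$. Since $\sum_bm_b^2\le1$,

$$\|G(\mathbf j)-G(\mathbf j')\|^2\le2\beta+2\beta\sum_bm_b^2\le4\beta\Gamma.$$

This bounds the diameter.

Write $g=(g_0,\dots,g_K)$. The ranks $j_b$ can be chosen separately, so the Gaussian width equals

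$$\sum_b\mathbb E\max_j\langle g_0+g_b,f_{b,j}\rangle.$$

Fix $b$. The sets $\{(x,y):y_b(j\mid x)\le y<B\}$ are nested in $j$, which gives

$$\langle f_{b,j},f_{b,j'}\rangle=\min\{\|f_{b,j}\|^2,\|f_{b,j'}\|^2\}.$$

The process $j\mapsto\langle g_0+g_b,f_{b,j}\rangle$ thus has the law of a Brownian motion observed at times $2\|f_{b,j}\|^2\le4\beta m_b^2$. The expected maximum of Brownian motion on $[0,t]$ is at most $\sqrt t$. The width is therefore at most $2\sqrt\beta\sum_bm_b=2\sqrt{\beta\Gamma}$. □

### A.3 Proof of Lemma 3

*Proof.* We use Sudakov's inequality: every $r$-separated subset of a set with Gaussian width at most $w$ has at most $\exp(Cw^2/r^2)$ points (Vershynin, 2018, Section 7.4).

Any single point of $\mathcal C$ is a $w$-net. We show how to turn a $2r$-net into an $r$-net, for $r\le w$. Put $\sigma=r^2/(128w)$.

**Step 1: Projection near a target.** Fix $f\in\mathcal C$, and let $\widehat f$ be the projection of $f+\sigma g$ onto $\mathcal C$. The optimality condition $\langle f+\sigma g-\widehat f,f-\widehat f\rangle\le0$ gives the standard least-squares bound

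$$\mathbb E\|\widehat f-f\|^2\le\sigma\,\mathbb E\langle g,\widehat f-f\rangle\le\sigma w=r^2/128.$$

Let $E_f$ be the set of points whose projection is within $r/8$ of $f$. By Markov's inequality, $\Pr(f+\sigma g\in E_f)\ge1/2$.

**Step 2: Change of center.** Let $h$ be a point of the current net with $\|h-f\|\le2r$. The likelihood ratio of $f+\sigma g$ to $h+\sigma g$ has second moment $\exp(\|f-h\|^2/\sigma^2)$ under the latter law. Cauchy–Schwarz gives

$$\Pr(h+\sigma g\in E_f)\ge\tfrac14\exp(-2^{16}w^2/r^2)=:q_r.$$

Round $h+\sigma g$ to a rational point within distance $r/8$ before projecting. Projection is nonexpansive, so the result is within $r/4$ of $f$ with probability at least $q_r$.

**Step 3: Sampling and thinning.** Draw $m$ such projections around each point of the current net. Greedily retain a maximal $(r/2)$-separated subset of all the draws. By Sudakov's inequality, it has at most $\exp(Cw^2/r^2)$ points.

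For the analysis, fix an $(r/4)$-net $\mathcal S\subset\mathcal C$ of size at most $\exp(Cw^2/r^2)$. Except with probability $|\mathcal S|e^{-mq_r}$, every point of $\mathcal S$ is within $r/4$ of a draw. The retained set is then a net of radius $r/4+r/4+r/2=r$.

Perform these steps for $r=w/2,w/4,\dots$ until $r\le\rho$. There are $k\le\log_2(2w/\rho)$ rounds. Taking $m=\lceil q_r^{-1}\{Cw^2/r^2+\log(k/\alpha)\}\rceil$ makes the total failure probability at most $\alpha$. Since $r\ge\rho/2$ throughout, the stated cost follows. □

### A.4 Proof of Proposition 1

*Proof.* For part 1, the constraints (3) give $\sum_\ell p_\ell=1$ and uniform marginals. Let $(\ell,J)$ be drawn as in the definition of $P_\zeta$. Then

$$W(\pi,\zeta)=\mathbb E\sum_a\pi(a\mid X)\psi_{a,X}(J_a,h_0^\ell).$$

Since $(\ell,J)$ is independent of $X$, (2) yields

$$|V_M(\pi,P_\zeta)-W(\pi,\zeta)|\le\mathbb E\|F_J-h_0^\ell\|_*.\tag{6}$$

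Condition on $\ell$, and put $\bar F=\mathbb E[F_J\mid\ell]$. The first constraint in (4) says that $\|\bar F-h_0^\ell\|_*\le\rho$. The summands of $F_J$ are conditionally independent, and the mean minimizes expected squared distance. The second constraint therefore gives

$$\mathbb E\big[\|F_J-\bar F\|^2\mid\ell\big]\le\sum_b\mathbb E\big[\|f_{b,J_b}-h_b^\ell\|^2\mid\ell\big]\le\rho^2.$$

As $\|\cdot\|_*\le\|\cdot\|$, the right side of (6) is at most $2\rho$.

For part 2, assign to each $\mathbf j$ a class $\ell(\mathbf j)$ with $\|G(\mathbf j)-h^{\ell(\mathbf j)}\|\le\rho$. Every $\mathbf j$ in class $\ell$ satisfies

$$\|F_{\mathbf j}-h_0^\ell\|_*\le\rho,\qquad\sum_b\|f_{b,j_b}-h_b^\ell\|^2\le\rho^2.$$

For $J\sim P$, set $p_\ell=\Pr\{\ell(J)=\ell\}$ and $\zeta_{\ell bj}=\Pr\{\ell(J)=\ell,J_b=j\}$. Then (3) holds. Averaging the last display within a class gives (4), by convexity of $\|\cdot\|_*$. The derivation of (6) applies to $(\ell(J),J)$ with $P$ in place of $P_\zeta$, and bounds the error by $\rho$. □

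### A.5 Proof of Theorem 1

*Proof.* Set $\rho=\varepsilon/5$ and choose $M$ as in Lemma 1. The set $\mathcal C$ is a linear image of a product of $K$ simplices. Projection onto it is a rational convex quadratic program in $KM$ variables, which is solvable in polynomial time.

Apply Lemma 3 with a rational $w$ between $2\sqrt{\beta\Gamma}$ and $4\sqrt{\beta\Gamma}$. This constructs $\mathcal Z$ and $W$ within the stated time. Powers of $M=O(\beta/\varepsilon)$ are absorbed by the exponential factor.

Suppose the construction returns a $\rho$-net, and put $\underline W(\pi)=\min_{\zeta\in\mathcal Z}W(\pi,\zeta)$. Lemma 1 and Proposition 1 give, for all $\pi$,

$$\underline W(\pi)-2\rho\le\underline V_{\rm cc}(\pi)\le\underline W(\pi)+3\rho.\tag{7}$$

They likewise place $\max_\zeta W(\pi,\zeta)$ within $3\rho$ of $\sup_\gamma V(\pi,\gamma)$.

Dualizing the inner minimization turns $\max_{\pi\in\mathcal P}\underline W(\pi)$ into one linear program. Let $\widehat\pi$ solve it, and put $\widehat v=\underline W(\widehat\pi)-2\rho$. The claim follows from (7). □

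### A.6 Proof of Theorem 2

*Proof.* Condition on $\widehat Q$ throughout.

**Step 1: Accepting a batch.** Let $\widehat m_b$ and $\widehat\Gamma$ be the quantities of Definition 1 for one batch. Summing over $b$ with $m_b>0$, Cauchy–Schwarz gives, almost surely,

$$\widehat\Gamma\le\Big(\sum_bm_b\Big)\Big(\sum_b\widehat m_b^2/m_b\Big).$$

Hence $\mathbb E\widehat\Gamma\le\Gamma$. A batch is accepted with probability at least $1/2$, and an accepted batch has $\widehat\Gamma\le4\bar\Gamma$. This proves the sample and time bounds.

**Step 2: Approximate best responses.** Condition on the rounds before $t$. Let $\Delta_t$ be the maximum, over $\mathbf j\in[M]^K$, of the absolute difference between the batch and population means of $\sum_a\pi_t(a\mid X)c^M_{a,X}(\mathbf j)$. For an unconditioned batch, Hoeffding's maximal inequality gives

$$\mathbb E\Delta_t\le\sqrt{\log(2M^K)/(2n)}\le\rho.$$

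Conditioning on acceptance at most doubles this bound.

If the net construction succeeds, Proposition 1 makes $P_t$ a $3\rho$-approximate minimizer of the batch value of $\pi_t$. It is then a $(3\rho+2\Delta_t)$-approximate minimizer of the population value. Failure has probability at most $\rho$, and values lie in $[0,1]$. Thus

$$\mathbb E V_M(\pi_t,P_t)\le\mathbb E\underline V_M(\pi_t)+8\rho.\tag{8}$$

Whether or not the construction succeeds, $P_t\in\mathcal B_M$.

**Step 3: Aggregation.** Fix $x$ and write $c_{ta}=c^M_{a,x}(J^t)$. After round $T$, the total weight is at most $K\exp\{\rho\sum_{t,b}\pi_t(b\mid x)c_{tb}\}$. The weight of $a$ is at least $\exp\{\rho\sum_tc_{ta}-\rho^2T\}$. Therefore, for every $a$,

$$\frac1T\sum_tc_{ta}\le\frac1T\sum_{t,b}\pi_t(b\mid x)c_{tb}+2\rho.$$

Average over $X$ and over any fixed policy $\pi$, and take expectations. Since $J^t$ is drawn from $P_t$ after $\pi_t$ is fixed,

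$$\underline V_M(\pi)\le\frac1T\sum_t\mathbb EV_M(\pi,P_t)\le\frac1T\sum_t\mathbb EV_M(\pi_t,P_t)+2\rho\le\mathbb E\underline V_M(\widehat\pi)+10\rho.$$

The last step uses (8) and concavity of $\underline V_M$. Applying Lemma 1 at both ends adds $2\rho+4L\widehat r/\kappa$. Take the supremum over $\pi$. □

### A.7 Proof of Corollary 1

*Proof.* For a cube $D$, Minkowski's inequality gives

$$\Big\{\mathbb E_X\Big(\int_D\mu(b\mid X)\,db\Big)^2\Big\}^{1/2}\le\int_D\{\mathbb E_X\mu(b\mid X)^2\}^{1/2}\,db.$$

Summing over cubes proves the claim about $\Gamma$.

Let $V^\flat$ be the continuous value after replacing each $Q_a$ by the quantile at its cube's center, and $\mu$ by its average on each cube. By (5), uniformly over policies and rank processes,

$$|V-V^\flat|\le(1+2/\kappa)L_0h.$$

It remains to compare the flattened and finite problems. Rank processes that are constant on cubes reproduce all finite copulas. Hence the flattened maximin value is at most the finite one.

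Conversely, fix a finite policy $\pi$ and any rank process $U$. Draw one uniform point $A_k$ from each cube, independently of each other and of $(U,X)$. The law $\gamma$ of $(U_{A_k})_k$ lies in $\Pi_K$. Comparisons between distinct cubes contribute equally to $V(\pi,\gamma)$ and to the flattened value of the spread policy. Comparisons within a cube contribute $s(0)=0$ to the former, and a nonnegative amount to the latter.

The flattened lower value of the spread policy is thus at least the finite lower value of $\pi$. Its flattened regret is at most $R$, and the uniform error bound completes the proof. □

### A.8 Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* **Step 1: A coloring problem.** Apply the standard reduction from 3-SAT to 3-coloring (Garey et al., 1976). It uses a palette triangle with vertices True, False and Base, a triangle on each variable, its negation and Base, and a gadget with six new vertices and twelve edges for each clause. A proper coloring of the triangles extends to a clause gadget exactly when one of its literals has the color of True.

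Associate with each clause the subgraph consisting of its gadget, its variable triangles and the palette. This subgraph has at most 24 edges. Draw a uniform clause, a uniform edge of its subgraph and a uniform orientation. Call the resulting ordered pair $(a,b)$.

If the formula is satisfiable, the graph is 3-colorable. Given any coloring, declare a variable true when its vertex has the color of True. The subgraph of every violated clause then contains a monochromatic edge. So if every assignment violates an $\eta_0$ fraction of the clauses, every coloring makes $(a,b)$ monochromatic with probability at least $\eta=\eta_0/24$. The number $N\ge6$ of vertices is linear in the number of variables and clauses.

**Step 2: The policy instance.** The treatments are the $N$ vertices and a safe treatment $o$. The covariate is $X=(a,b)$. For rational $\theta\in(0,1]$, the reference at $(a,b)$ puts mass $\theta$ on $b$ and spreads mass $1-\theta$ evenly over the vertices other than $a$ and $b$. Then $m_o=0$ and $m_v\le\theta\Pr(b=v)^{1/2}+1/(N-2)$, so

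$$\sqrt\Gamma\le\theta\sqrt N+3/2.\tag{9}$$

Say that an outcome has *level* $k$ if it lies in $[k(\delta+2\kappa),\,k(\delta+2\kappa)+\kappa]$. A higher level scores one against a lower level, and a lower level scores zero against a higher one. Put $q=1/2+\eta/4$. At $x=(a,b)$, choose strictly increasing piecewise linear quantile functions with these levels:

| Treatment | $u\le\frac13$ | $\frac13<u\le q$ | $q<u\le\frac23$ | $u>\frac23$ |
|---|---|---|---|---|
| $a$ | 2 | 6 | 6 | 8 |
| $b$ | 1 | 3 | 5 | 7 |
| $o$ | 4 | 4 | 4 | 4 |
| all others | 0 | 0 | 0 | 0 |

All outcomes lie in $[0,8\delta+17\kappa]$. Define the color $\chi_v=\lceil3U_v\rceil$. Under any copula, the expected utilities at $(a,b)$ are:

- $1-\theta+\theta\Pr(\chi_a\ge\chi_b)$ for treatment $a$;
- $v_0:=1-\theta+\theta q$ for treatment $o$;
- at most $1-\theta$ for every other treatment.

**Step 3: Reading the answer from a policy.** Let $\omega$ be the overall probability that a policy $\pi$ assigns the first endpoint of $X$.

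Suppose the graph is 3-colorable. Permute the colors of a proper coloring uniformly at random, and draw each rank uniformly from the third indicated by its color. This is a copula, and $\Pr(\chi_a\ge\chi_b)=1/2$ on every edge. Thus $\underline V_{\rm cc}(\pi)\le v_0-\theta\omega\eta/4$. Always assigning $o$ gives $v_0$, so the regret is at least $\theta\omega\eta/4$.

Suppose instead that every coloring has monochromatic probability at least $\eta$. Edge orientations are symmetric, so for every rank vector the event $\chi_a\ge\chi_b$ has probability at least $(1+\eta)/2$ over $X$. Always assigning $a$ therefore shows that $V^\star\ge v_0+\theta\eta/4$. Also $\underline V_{\rm cc}(\pi)\le v_0+\theta\omega/2$, so the regret is at least $\theta(\eta/4-\omega/2)$.

Put $\varepsilon_0=\eta^2/32$. A policy with regret at most $\theta\varepsilon_0$ has $\omega\le\eta/8$ in the first case and $\omega>\eta/4$ in the second. It therefore decides the gap problem.

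**Step 4: Parameters.** For part 1, fix a rational $\theta\le1$ with $\varepsilon\le\theta\varepsilon_0\le2\varepsilon$. For large $N$, (9) gives $\Gamma\le4\theta^2N$, so $\Gamma/\varepsilon^2\le16N/\varepsilon_0^2$.

For part 2, take $N$ large and choose a rational $\theta$ with $\sqrt{\Gamma_0}/8\le\theta\sqrt N\le\sqrt{\Gamma_0}/4$. Put $\varepsilon=\theta\varepsilon_0$. Since $\Gamma_0\ge4$, (9) gives $\Gamma\le\Gamma_0$. Moreover, $\Gamma_0/\varepsilon^2\le64N/\varepsilon_0^2$.

In either case, the supposed algorithm decides the gap problem in time $2^{64cN/\varepsilon_0^2}\mathrm{poly}(N)$. For the formulas in Gap-ETH, $N=O(n)$, so a sufficiently small $c$ gives a contradiction.

Finally, the PCP theorem makes the gap problem NP-hard for some constant $\eta_0>0$ (Arora et al., 1998). Taking $\theta=1$ proves the last assertion. □

*Proof of Corollary 2.* Delete $o$ from the same instance. At $(a,b)$, treatment $a$ has utility $\mathbf 1\{\chi_a\ge\chi_b\}$, treatment $b$ has the complementary indicator, and all other treatments have utility zero. The arguments of Step 3 give $V^\star\le1/2$ in the first case and $V^\star\ge(1+\eta)/2$ in the second. □

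### A.9 Proof of Theorem 4

*Proof of part 1.* The key inequality is a continuous counterpart of Lemma 2 of Kenkre et al. (2015). Fix $x$, $t$, distinct treatments $a,b$, and a copula $\gamma$. Let

$$D=\{(u,v):Q_a(u\mid x)-Q_b(v\mid x)<t\},\qquad m=\Pr_\gamma\{(U_a,U_b)\in D\}.$$

If $(u,v)\notin D$, monotonicity gives $D\subset\{u'<u\}\cup\{v'>v\}$, and hence $m\le u+1-v$. Thus $D$ contains the triangle $\{u+1-v<m\}$. Its probability under independence is at least $m^2/2\ge m-1/2$.

Terms with $a=b$ vanish under every copula. Average over $t$, the reference and the policy. Since $\gamma$ was arbitrary at each $x$,

$$V(\pi,\gamma_\perp)-\tfrac12\le\underline V_{\rm rect}(\pi)\le\underline V_{\rm cc}(\pi)\le V(\pi,\gamma_\perp).$$

A maximizer of either of the first two expressions therefore has regret at most $1/2$.

To maximize $V(\cdot,\gamma_\perp)$, choose the treatment with the largest expected utility at each $x$. These expectations are sums of integrals of affine functions over rational polygons, so they can be computed in polynomial time. □

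*Proof of part 2.* We use the following theorem of Guruswami et al. (2011). Under the Unique Games Conjecture, for every fixed $\eta>0$, there is a polynomial-time map from Boolean formulas to directed graphs with edge weights summing to one such that:

- if the formula is satisfiable, some vertex ordering directs weight at least $1-\eta$ forward;
- otherwise, every ordering directs weight at most $1/2+\eta$ forward.

Call these graphs *orderable* and *unorderable*. We may assume that there are no loops. Indeed, a graph with loop weight above $\eta$ is not orderable and can be replaced by a two-cycle with equal weights. Deleting a smaller loop weight changes $\eta$ by only a constant factor.

Fix an integer $R\ge4/\varepsilon$ and a positive rational $\eta\le\varepsilon/(2R)$.

**Step 1: A product instance.** Take graphs $G_1,\dots,G_R$ with vertex sets $V_1,\dots,V_R$, each of size at most $N$. The treatments are the elements of $V_1\times\dots\times V_R$. The covariate consists of independent edges $(a_k,b_k)$, one drawn from each graph according to its weights.

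At this covariate, the reference assigns $\mathbf b=(b_1,\dots,b_R)$. *Candidate* $k$ is the treatment $\mathbf a^k$ obtained from $\mathbf b$ by replacing $b_k$ with $a_k$. These $R+1$ treatments are distinct.

Put $\tau=\eta/(RN)$ and $S=\kappa/\tau$. Give the reference treatment the quantile function $Su$, every candidate $Su+\delta+\kappa$, and every other treatment $\kappa(u-1)$. Only candidates can have positive utility, and

$$c_{\mathbf a^k,x}(u)=\begin{cases}1,&u_{\mathbf a^k}\ge u_{\mathbf b},\\0,&u_{\mathbf a^k}\le u_{\mathbf b}-\tau.\end{cases}\tag{10}$$

For fixed $R$, the instance has polynomial size and $B/\kappa=O(N)$. For a policy $\pi$, let $\omega_k$ be its overall probability of choosing candidate $k$.

**Step 2: One unorderable graph.** Suppose that $G_i$ is unorderable and all the other graphs are orderable.

Fix a rank vector and the edges drawn from the other graphs. Varying the $i$th coordinate of $\mathbf b$ assigns a rank to each vertex of $V_i$. Order these vertices by rank, breaking ties arbitrarily. Every edge with $u_{\mathbf a^i}<u_{\mathbf b}$ is forward, so such edges have weight at most $1/2+\eta$. By (10), always choosing candidate $i$ has value at least $1/2-\eta$ under every copula. Hence $V^\star\ge1/2-\varepsilon$.

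For $k\ne i$, let $\mathrm{pos}_k:V_k\to[N]$ be an ordering with forward weight at least $1-\eta$. Draw $\xi$ uniformly from $(0,1)$ and set

$$U_{\mathbf v}=\Big(\xi+\tau\sum_{k\ne i}\mathrm{pos}_k(v_k)\Big)\bmod1.$$

Every coordinate is uniform, so this defines a copula. With probability at least $1-R\eta$, we have $\xi<1-\eta$ and all sampled edges with $k\ne i$ are forward. On this event no rank wraps around, and (10) gives utility zero to every candidate other than $i$. Therefore

$$\underline V_{\rm cc}(\pi)\le\omega_i+R\eta\le\omega_i+\varepsilon/2.$$

A policy with lower value at least $\varepsilon$ must have $\omega_i\ge\varepsilon/2\ge2/R$. Since $\sum_k\omega_k\le1$, an index minimizing $\omega_k$ cannot be $i$.

**Step 3: Deciding satisfiability.** Suppose the learner excluded in the theorem exists, and stop it at its polynomial time bound on all inputs. We show how to delete one of any $R$ formulas $\Phi_1,\dots,\Phi_R$ without changing whether at least one of them is satisfiable.

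Map $\Psi_k=\bigvee_{j\ne k}\Phi_j$ to a graph $G_k$, and run the learner on the product instance. Delete a formula whose index minimizes $\omega_k$. If the learner returns no policy, delete any formula.

If none or at least two of the $\Phi_j$ are satisfiable, any deletion is safe. If only $\Phi_i$ is satisfiable, then $\Psi_i$ is unsatisfiable and every other $\Psi_k$ is satisfiable. Step 2 shows that $\Phi_i$ is retained.

To decide a formula, fix its variables one at a time while maintaining a list of fewer than $R$ restrictions. At each variable, replace every restriction by its two extensions. Then apply the deletion procedure to groups of $R$ entries until fewer than $R$ remain. The list contains a satisfiable restriction exactly when the original formula is satisfiable. Once all variables are fixed, this can be checked directly. There are at most $R$ calls per variable, each of polynomial size, so $\mathrm P=\mathrm{NP}$.

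For a randomized learner, average each $\omega_k$ over polynomially many independent runs, counting a run with no output as zero. In the case of Step 2, at least three fifths of the runs succeed except with exponentially small probability. The averaged $\omega_i$ is then at least $6/(5R)>1/R$. The same procedure gives $\mathrm{NP}\subseteq\mathrm{BPP}$. □
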